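# Exact Lower Bounds for Diagonal Proximal Methods in Convex Minimization

Claude

*Autonomous unpublished manuscript*

A diagonal proximal method minimizes a convex function by taking one inexact proximal step each time a new approximation $f_n$ becomes available. We work in an infinite-dimensional separable Hilbert space, with given bounds on the stepsizes, the errors, the increments $f_{n+1}-f_n$ and the values of $f_n$ at a minimizer. We find the exact initial distance beyond which a prescribed sequence of value gaps can be imposed on every such method, even a randomized one. This yields the minimax gap after $n$ steps, a method attaining it and, for constant stepsizes and power-law bounds, the optimal order of convergence.

## Introduction

Let $H$ be an infinite-dimensional separable real Hilbert space, and let $\Gamma_0(H)$ be the set of proper lower-semicontinuous convex functions on $H$. Suppose that $f\in\Gamma_0(H)$, with infimum $f^*$, is accessible only through approximations $f_1,f_2,\ldots\in\Gamma_0(H)$ that arrive one after the other. Starting at $x_0$, the inexact diagonal proximal iteration computes points such that

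$$\frac{x_{k-1}-x_k}{\lambda_k}\in\partial_{\varepsilon_k}f_k(x_k). \tag{1}$$

Here $\lambda_k>0$, $\varepsilon_k\ge0$, and $y\in\partial_\varepsilon g(x)$ means that $g(x)<\infty$ and $g\ge g(x)+\langle y,\cdot-x\rangle-\varepsilon$. We describe the approximation by a number $R>0$ and two nonnegative sequences $\{a_k\}$ and $\{b_k\}$:

**Hypothesis $\mathbf{H_a}$:** $f_{k+1}\le f_k+a_k$ on $H$ for all $k\ge1$.

**Hypothesis $\mathbf{H_b}$:** $f$ has a minimizer $x^*$ with $\|x^*-x_0\|\le R$ and $f_k(x^*)\le f^*+b_k$ for all $k\ge1$.

Replacing $b_{k+1}$ recursively by $\min\{b_{k+1},b_k+a_k\}$ does not alter this class of approximations, so we always assume $b_{k+1}\le b_k+a_k$. We also put $a_0=0$.

Write $\sigma_n=\lambda_1+\dots+\lambda_n$, and let a bar denote the average of the first $n$ terms of a sequence with weights $\lambda_k$. Peypouquet [14, Remark 1.3 and Lemma 1.4] proved that (1) satisfies

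$$\overline{f_n(x_n)}-f^*\le\frac{R^2}{2\sigma_n}+\overline{b_n}+\overline{\varepsilon_n},\qquad f_n(x_n)-f^*\le\frac{R^2}{2\sigma_n}+\overline{b_n}+\frac1{\sigma_n}\sum_{k=1}^n\sigma_k(a_k+\varepsilon_k). \tag{2}$$

The first estimate does not need $\mathbf{H_a}$, and the second needs it only along the trajectory. He suggested that the dependence on $\sigma_n$ is inherent in proximal iterations. For a fixed function and exact steps, however, Güler [10] had obtained the order $1/n^2$ with constant stepsizes by moving the proximal centers. We ask how much of (2) can be gained by *any* use of the same proximal steps.

A **method** does the following at step $k$. It chooses a center $z_k\in H$, an index $i\le k$ and a stepsize $\mu\in(0,\lambda_k]$. It receives a point $x_k$ with

$$y_k:=\frac{z_k-x_k}{\mu}\in\partial_{\varepsilon_k}f_i(x_k), \tag{3}$$

together with a number within $\varepsilon_k$ of $f_i(x_k)$. It then proposes a point $u_k\in H$. All its choices are measurable functions of the answers received and of a random seed. It may know $f^*$ and the *data* $x_0,R,\{\lambda_k\},\{\varepsilon_k\},\{a_k\},\{b_k\}$.

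A **problem** consists of functions satisfying $\mathbf{H_a}$ and $\mathbf{H_b}$, together with a deterministic measurable rule that gives a legitimate answer to each request $(k,z_k,i,\mu)$. The *gaps* of a method on a problem are

$$E_k=f_k(u_k)-f^*.$$

A sequence $\{r_k\}$ is **unavoidable** if, for every method and every $\zeta>0$, there is one problem on which, with probability at least $1-\zeta$, we have $E_k\ge r_k$ for all $k$.

Our main result, Proposition 2.3, associates with each sequence $r$ the infimum $\Gamma(r)$ of an explicit series over the majorants of $r$. The sequence is unavoidable if $\Gamma(r)<R^2$, and it is not if $\Gamma(r)>R^2$. We obtain the following consequences.

- The minimax gap after $n$ steps is given by an exact formula, valid for all data (Proposition 2.4).
- Without $\mathbf{H_a}$, the only possible worst-case improvement of the first estimate in (2) is to replace $2\sigma_n$ by $4\sigma_n$. Under the hypotheses of [14, Proposition 2.1], no method guarantees a prescribed order better than $1/\sigma_n$ (Corollary 3.1).
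- For unit stepsizes, $R=1$, $a_k=k^{-\alpha}$, $b_k=k^{-\beta}$ and $\varepsilon_k=k^{-\gamma}$, the optimal order is $n^{-\kappa}$ (Proposition 3.3), where

$$\kappa=\min\left\{2,\ \beta,\ \gamma,\ \frac{1+\gamma}2,\ \frac{2\alpha}3,\ \frac{\alpha+\gamma}3\right\}. \tag{4}$$

The closest earlier result is due to Jang, Das Gupta and Ryu [11]. For one fixed function, exact steps and one terminal index, they proved that the optimized proximal method of [10] and [2] is exactly minimax. Upper bounds for accelerated proximal steps with errors are given in [16], [1] and [2]. Devolder, Glineur and Nesterov [6] showed, in order of magnitude, that faster gradient methods must accumulate more error, and Garber [9] ruled out acceleration for a different relaxation of the proximal step. Particular accelerated methods for changing objectives are studied in [12] and [3]. To our knowledge, exact lower bounds were not available when the function changes or the steps have the errors in (3). The description of whole unavoidable sequences appears to be new even for a fixed function.

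Several of our tools are borrowed. Maxima of affine functions whose directions are disclosed one at a time go back to Nemirovsky and Yudin [13], and nearly orthogonal directions are used against randomized proximal methods in [17]. Tuning such examples so that they meet an upper bound exactly is the approach of [7], [8] and [11]. The scheme that attains our bounds is a proximal counterpart of the intermediate gradient method of [5].

Section 1 constructs the hard problems. Section 2 shows that the construction cannot be improved, and Section 3 derives the rates.

## 1. A construction of unavoidable sequences

For $g,\delta\ge0$ define

$$\varphi(g,\delta)=\sup_{\theta\ge2}\{2\theta g-\theta(\theta-2)\delta\}=\begin{cases}4g&\text{if }g\le\delta,\\ (g+\delta)^2/\delta&\text{if }g>\delta,\end{cases}$$

where the value is $+\infty$ if $g>\delta=0$. Set also $\varphi(g,\infty)=4g$. The function $\varphi$ is convex, lower-semicontinuous, nondecreasing in $g$ and nonincreasing in $\delta$. For $g,\delta>0$ it is the minimum of $(g+q)^2/q$ over $0<q\le\delta$, which is attained at $q=\min\{g,\delta\}$. We always have $\varphi(g,\delta)\ge4g$, and

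$$\varphi(g,\delta)\le4Kg\qquad\text{if }K\ge1\text{ and }\delta\ge g/K. \tag{5}$$

Given a real sequence $m=\{m_k\}$, put

$$g_k=(m_k-b_k-\varepsilon_k)_+,\qquad \delta_1=\infty,\qquad \delta_k=m_{k-1}-m_k+a_{k-1}+\varepsilon_k\quad(k\ge2).$$

If

$$m_k\le m_{k-1}+a_{k-1} \tag{6}$$

for $2\le k\le n$, set

$$\mathcal C_n(m)=\sum_{k=1}^n\lambda_k\,\varphi(g_k,\delta_k).$$

Otherwise set $\mathcal C_n(m)=\infty$. This is a convex lower-semicontinuous function of $(m_1,\dots,m_n)$, and

$$m_k\le b_k+\varepsilon_k+\frac{\mathcal C_n(m)}{4\lambda_k}\qquad(k\le n). \tag{7}$$

The *cost* of $m$ is $\mathcal C(m)=\sup_n\mathcal C_n(m)$.

**Proposition 1.1.** *If $\mathcal C(m)<R^2$, then $m$ is unavoidable. The problems that show this can be chosen with the following additional properties:*

*i) the $f_k$ have a common domain and $f^*\le f_k\le f+b_k$;*

*ii) if $b_k\to0$, then $f_k\to f$ pointwise;*

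*iii) if $b_k\equiv0$, then $\{f_k\}$ is nondecreasing, and if also $a_k\equiv0$, then $f_k\equiv f$;*

*iv) with probability at least $1-\zeta$, both $E_k\ge m_k$ and $f(u_k)-f^*\ge m_k$ hold for all $k$.*

**Proof.** Fix a method and $\zeta>0$. After a translation, $x_0=0$. Our problem will have $f^*=0$.

*The constants.* Choose $\eta_k>0$ such that

$$\eta_{k+1}\le\eta_k/3\qquad\text{and}\qquad\mathcal C(m)+17\sum_k\lambda_k\eta_k\le R^2.$$

Put $q_k=\min\{g_k,\delta_k\}$ and

$$c_k=\sqrt{\frac{q_k+\eta_k}{\lambda_k}},\qquad \xi_k=\frac{g_k+q_k+4\eta_k}{c_k},\qquad \xi_k'=\sqrt{\lambda_k\eta_k},\qquad c_k'=\frac{|m_k|+\eta_k}{\xi_k'}.$$

If $g_k>0$, then $q_k>0$ because the cost is finite. The Cauchy–Schwarz inequality then gives

$$\frac{(g_k+q_k+4\eta_k)^2}{q_k+\eta_k}\le\frac{(g_k+q_k)^2}{q_k}+16\eta_k=\varphi(g_k,\delta_k)+16\eta_k.$$

If $g_k=0$, the left-hand side equals $16\eta_k$. Therefore $\sum_k(\xi_k^2+\xi_k'^2)\le R^2$.

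*The functions.* Let $e_1,e_1',e_2,e_2',\dots$ be orthonormal vectors, to be selected below. Define

$$\ell_j(x)=m_j-\varepsilon_j+q_j+4\eta_j+c_j\langle e_j,x\rangle,\qquad \ell_j'(x)=m_j+\eta_j+c_j'\langle e_j',x\rangle,$$

and $x^*=-\sum_j(\xi_je_j+\xi_j'e_j')$. Then

$$\|x^*\|\le R,\qquad \ell_j(x^*)=m_j-\varepsilon_j-g_j\le b_j,\qquad \ell_j'(x^*)\le0.$$

Let $d_{ij}=a_i+\dots+a_{j-1}$ for $j>i$, and $d_{ij}=0$ for $j\le i$. Put $s_{ij}=\max\{d_{ij},b_j-b_i\}$. By our normalization of $\{b_k\}$, we have $s_{ij}=d_{ij}$ whenever $j\ge i$. Set

$$f_i=\sup_{j\ge1}\max\{0,\ \ell_j-s_{ij},\ \ell_j'-d_{ij}\},\qquad f=\sup_{j\ge1}\max\{0,\ \ell_j-b_j,\ \ell_j'\}.$$

These functions are convex and lower-semicontinuous, and $f(x^*)=0=f^*$. Since $s_{ij}\ge b_j-b_i$, we have $0\le f_i\le f+b_i$, so $\mathbf{H_b}$ holds. The inequalities $d_{ij}\le d_{i+1,j}+a_i$ and $s_{ij}\le s_{i+1,j}+a_i$ give $\mathbf{H_a}$.

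When $i$ increases by one, the shifts change by at most $a_i+|b_{i+1}-b_i|$, uniformly in $j$. Hence the domains coincide, and i) is proved. If $b_i\to0$, then $s_{ij}\to b_j$ and $d_{ij}\to0$ for each $j$. Thus $\liminf f_i\ge f$, which together with i) gives ii). If $b_k\equiv0$, then $s_{ij}=d_{ij}$ is nonincreasing in $i$, and it vanishes if also $a_k\equiv0$. This proves iii).

For $i\le k$ we shall use the polyhedral minorant

$$f_{i,k}=\max\Big\{0,\ \max_{j\le k}(\ell_j-s_{ij}),\ \max_{j<k}(\ell_j'-d_{ij})\Big\}\le f_i.$$

It involves only the vectors $e_1,e_1',\dots,e_{k-1},e_{k-1}',e_k$.

*The directions.* Fix an orthonormal sequence in $H$. Its inner products with any random vector tend to zero almost surely, hence in probability. We select our vectors from this sequence while running the method, for all values of the seed at once, on provisional answers.

Suppose that $e_j,e_j'$ have been selected for $j<k$ and that the first $k-1$ steps have been run. The random vectors $x_1,\dots,x_{k-1}$ and the next request $(z_k,i,\mu)$ are then defined. Select an unused vector $e_k$ such that, with probability at least $1-2^{-k-1}\zeta$,

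$$c_k|\langle e_k,p\rangle|\le\eta_k\qquad\text{for }p\in\{x_1,\dots,x_{k-1},z_k\}. \tag{8}$$

The provisional answer is the point $x_k=(I+\mu\,\partial f_{i,k})^{-1}z_k$ and the number $f_{i,k}(x_k)$. The method now proposes $u_k$. Select an unused vector $e_k'$ such that, with probability at least $1-2^{-k-1}\zeta$,

$$c_k'|\langle e_k',p\rangle|\le\eta_k\qquad\text{for }p\in\{x_1,\dots,x_k,u_k\}. \tag{9}$$

The selected vectors depend on the method but not on the value of its seed. The event $\Omega$ on which (8) and (9) hold for every $k$ has probability at least $1-\zeta$.

*The provisional answers are legitimate on $\Omega$.* The vector $y_k\in\partial f_{i,k}(x_k)$ is a convex combination of the gradients of the affine pieces of $f_{i,k}$. Hence $0\le\langle e_k,y_k\rangle\le c_k$. By (8),

$$c_k\langle e_k,x_k\rangle\ge-\eta_k-\lambda_kc_k^2=-q_k-2\eta_k.$$

Since $s_{ik}=d_{ik}$, it follows that

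$$f_{i,k}(x_k)+\varepsilon_k\ge\ell_k(x_k)-d_{ik}+\varepsilon_k\ge m_k+2\eta_k-d_{ik}. \tag{10}$$

Now consider the pieces of $f_i$ that are missing from $f_{i,k}$. For $j>k$, the inequality $q_j\le\delta_j$, together with (8) at step $j$ and (6), gives

$$\ell_j(x_k)\le m_{j-1}+a_{j-1}+5\eta_j\le m_k+d_{kj}+2\eta_k.$$

For $j\ge k$, inequality (9) at step $j$ and (6) give

$$\ell_j'(x_k)\le m_j+2\eta_j\le m_k+d_{kj}+2\eta_k.$$

In $f_i$ these pieces are lowered by $d_{ij}=d_{ik}+d_{kj}$. Comparison with (10) yields

$$f_i(x_k)\le f_{i,k}(x_k)+\varepsilon_k. \tag{11}$$

As $f_{i,k}\le f_i$ and $y_k\in\partial f_{i,k}(x_k)$, inequality (11) implies (3). It also shows that the reported value is accurate to within $\varepsilon_k$.

*Conclusion.* Answer each request by the provisional answer if that answer satisfies (11), and otherwise by the exact proximal point and value of $f_i$. This rule is always legitimate, so we have defined a problem. On $\Omega$, induction shows that the actual run coincides with the provisional one. By (9), both $f_k(u_k)$ and $f(u_k)$ are then at least $\ell_k'(u_k)\ge m_k$. □

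**Remark 1.2.** If only the first $n$ steps matter, the same proof works with the pieces of index $j\le n$. The functions are then finite and polyhedral. The infinite dimension of $H$ is used to select the directions, and we claim no lower bound in a fixed finite dimension. □

## 2. Optimality of the construction

Call two nonnegative sequences $\{t_k\}_{k\ge1}$ and $\{P_k\}_{k\ge0}$ *admissible* if $P_0=0$ and, with $T_k=P_{k-1}+t_k$,

$$t_k^2\le2\lambda_kT_k\qquad\text{and}\qquad w_k:=T_k-P_k\ge0.$$

Set

$$\tau_k=\max\Big\{t_k,\frac{t_k^2}{2\lambda_k}\Big\}\in[t_k,T_k],\qquad B_n=\sum_{k=1}^n\big(t_kb_k+\tau_k\varepsilon_k+P_{k-1}a_{k-1}\big).$$

The associated *inertial scheme* starts from $u_0=v_0=x_0$ and always requests $i=k$ and $\mu=\lambda_k$. If $t_k>0$, it takes

$$z_k=\frac{t_k}{\tau_k}v_{k-1}+\Big(1-\frac{t_k}{\tau_k}\Big)u_{k-1},\qquad v_k=v_{k-1}-t_ky_k,\qquad u_k=\frac{\tau_k}{T_k}x_k+\Big(1-\frac{\tau_k}{T_k}\Big)u_{k-1}. \tag{12}$$

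If $t_k=0$, it ignores the step and keeps $u_k=u_{k-1}$ and $v_k=v_{k-1}$. The scheme is deterministic and uses no function values. In what follows, terms with a zero coefficient are omitted.

**Lemma 2.1.** *On every problem the inertial scheme satisfies*

$$P_nE_n+\sum_{k=1}^nw_kE_k\le\frac{R^2}2+B_n.$$

**Proof.** We may assume $f^*=0$. Put $\Delta_k=\frac12\|v_{k-1}-x^*\|^2-\frac12\|v_k-x^*\|^2$, and suppose first that $t_k>0$. Write the inequality defining (3) at $x^*$ and at $u_{k-1}$, and add the two with weights $t_k$ and $\tau_k-t_k$. Since $x_k=z_k-\lambda_ky_k$ and $\tau_k\lambda_k\ge t_k^2/2$, we obtain

$$\begin{aligned}\tau_kf_k(x_k)-t_kf_k(x^*)-(\tau_k-t_k)f_k(u_{k-1})&\le t_k\langle y_k,v_{k-1}-x^*\rangle-\tau_k\lambda_k\|y_k\|^2+\tau_k\varepsilon_k\\&\le\Delta_k+\tau_k\varepsilon_k.\end{aligned}$$

By convexity, $T_kf_k(u_k)\le\tau_kf_k(x_k)+(T_k-\tau_k)f_k(u_{k-1})$. Hypotheses $\mathbf{H_a}$ and $\mathbf{H_b}$ now give

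$$T_kE_k\le P_{k-1}(E_{k-1}+a_{k-1})+t_kb_k+\tau_k\varepsilon_k+\Delta_k.$$

If $t_k=0$, this inequality follows directly from $\mathbf{H_a}$. All terms are finite by induction, since $u_{k-1}$ has a nonzero coefficient only if $P_{k-1}>0$, and then $T_{k-1}>0$. It remains to sum over $k$ and use $T_k=P_k+w_k$. □

The next lemma shows that this estimate is dual to the cost of Section 1.

**Lemma 2.2.** *Let $J\subset\{1,\dots,n\}$, let $r_k\in\mathbf R$ for $k\in J$, and set*

$$G=\inf\{\mathcal C_n(m)\mid m_k\ge r_k\text{ for all }k\in J\}.$$

*There are admissible sequences with $P_n=0$ and $w_k=0$ for $k\notin J$ such that*

$$\frac G2+B_n\le\sum_{k\in J}w_kr_k.$$

**Proof.** Minimize the convex function $\sum_{k=1}^n\lambda_kh_k^2/(2q_k)$ over $(m,h,q)\in\mathbf R^n\times\mathbf R^n\times(0,\infty)^n$, subject to the constraints below. Their multipliers are listed on the right.

$$\begin{array}{lll}m_k-b_k-\varepsilon_k+q_k-h_k\le0&(1\le k\le n)&\quad t_k\\ m_k-m_{k-1}-a_{k-1}-\varepsilon_k+q_k\le0&(2\le k\le n)&\quad\pi_k\\ m_k-m_{k-1}-a_{k-1}\le0&(2\le k\le n)&\quad\nu_k\\ r_k-m_k\le0&(k\in J)&\quad w_k\end{array}$$

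At a feasible point, (6) holds and $q_k\le\delta_k$. Moreover $h_k\ge g_k+q_k$ whenever $g_k>0$. Hence $h_k^2/q_k\ge\varphi(g_k,\delta_k)$, and the optimal value is at least $G/2$.

All the constraints hold strictly if $m$ is large and strictly decreasing, $q$ is small and $h$ is large. The optimal value is thus finite and Slater's condition holds. By [15, Theorem 28.2], there are nonnegative multipliers for which the infimum of the Lagrangian equals the optimal value. Set the undefined multipliers equal to zero and put $P_{k-1}=\pi_k+\nu_k$, so that $P_0=P_n=0$.

Since the Lagrangian is bounded below, the coefficient of $m_k$ vanishes:

$$t_k+P_{k-1}-P_k-w_k=0.$$

The terms containing $h_k$ and $q_k$ are $\lambda_kh_k^2/(2q_k)-t_kh_k+(t_k+\pi_k)q_k$. Their minimum over $h_k$ is

$$\Big(t_k+\pi_k-\frac{t_k^2}{2\lambda_k}\Big)q_k.$$

The factor in parentheses must be nonnegative, and the infimum over $q_k>0$ is then zero. Consequently $\tau_k\le t_k+\pi_k\le T_k$, and the sequences are admissible. The remaining terms of the Lagrangian give

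$$\frac G2\le\sum_{k\in J}w_kr_k-\sum_{k=1}^n\big(t_kb_k+(t_k+\pi_k)\varepsilon_k+P_{k-1}a_{k-1}\big)\le\sum_{k\in J}w_kr_k-B_n.\qquad\square$$

For a real sequence $r$ define

$$\Gamma(r)=\inf\{\mathcal C(m)\mid m_k\ge r_k\text{ for all }k\}\in[0,\infty].$$

**Proposition 2.3.** *Let $r$ be a real sequence.*

*i) If $\Gamma(r)<R^2$, then $r$ is unavoidable.*

*ii) If $\Gamma(r)>R^2$, there are an integer $n$ and an inertial scheme such that, on every problem, $E_k<r_k$ for some $k\le n$.*

**Proof.** Part i) follows from Proposition 1.1.

For ii), let $G_n$ be the number in Lemma 2.2 for $J=\{1,\dots,n\}$. Suppose that $G_n\le R^2$ for all $n$. Choose $m^{(n)}$ with $m^{(n)}_k\ge r_k$ for $k\le n$ and $\mathcal C_n(m^{(n)})\le R^2+1/n$. By (7), each coordinate remains bounded as $n\to\infty$, so a subsequence converges coordinatewise to some $m\ge r$. Lower semicontinuity gives $\mathcal C_N(m)\le R^2$ for every $N$, which contradicts $\Gamma(r)>R^2$.

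Hence $G_n>R^2$ for some $n$. By Lemma 2.1, the scheme supplied by Lemma 2.2 satisfies

$$\sum_{k=1}^nw_k(E_k-r_k)\le\frac{R^2-G_n}2<0.\qquad\square$$

We now consider a single index $n$. Define

$$V_n=\min\ \frac1{T_n}\left[\frac{R^2}2+\sum_{k=1}^n\left(t_kb_k+\max\Big\{t_k,\frac{t_k^2}{2\lambda_k}\Big\}\varepsilon_k\right)+\sum_{k=1}^{n-1}T_ka_k\right]. \tag{13}$$

Here $T_k=t_1+\dots+t_k$, and the minimum is taken over the nonzero vectors $t\in[0,\infty)^n$ with $t_k^2\le2\lambda_kT_k$ for all $k$. It is attained, because these inequalities define a compact set and the quotient tends to infinity as $t\to0$.

**Proposition 2.4.** *For all data, the minimax value of the expected gap $E_n$, over methods and problems, is $V_n$. More precisely:*

*i) For each $n$, some inertial scheme satisfies $E_n\le V_n$ on every problem.*

*ii) For each $n$ and each $\rho<V_n$, there is a nonnegative sequence $m$ with $\mathcal C(m)<R^2$ and $m_n\ge\rho$.*

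*iii) If $\omega_n\to\infty$, there is an unavoidable sequence $m$ with $\limsup_n\omega_nm_n/V_n=\infty$.*

**Proof.** i) Apply Lemma 2.1 to a minimizer in (13), with $P_k=T_k$.

ii) Apply Lemma 2.2 with $J=\{n\}$ and $r_n=\rho$. Then $P_k=T_k$ for $k<n$, $w_n=T_n$, and $G/2+B_n\le T_n\rho$. If $G\ge R^2$, this would imply $T_n>0$ and $V_n\le\rho$. Thus $G<R^2$, and there is $m$ with $\mathcal C_n(m)<R^2$ and $m_n\ge\rho$.

Replace $m_1,\dots,m_n$ by their positive parts and put $m_k=0$ for $k>n$. Then (6) holds for all $k$. For $k\le n$, the number $g_k$ is unchanged, and $\delta_k$ does not decrease if $g_k>0$. For $k>n$ we have $g_k=0$. The new sequence therefore has cost less than $R^2$.

The gaps in Proposition 1.1 are nonnegative, so their expectation at step $n$ is at least $(1-\zeta)m_n$. The minimax assertion follows from i) and ii).

iii) Choose $n_1<n_2<\cdots$ with $\omega_{n_j}\ge4^j$. Let $m^{(j)}$ be given by ii) for $n=n_j$ and $\rho=V_{n_j}/2$. By (7), the series $m=\sum_{j\ge1}2^{-j}m^{(j)}$ converges coordinatewise. Jensen's inequality, applied to each $\mathcal C_n$, yields

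$$\mathcal C(m)\le\sum_j2^{-j}\mathcal C(m^{(j)})<R^2.$$

Hence $m$ is unavoidable, and $\omega_{n_j}m_{n_j}/V_{n_j}\ge2^{j-1}$. □

**Example 2.5.** Formula (13) simplifies in three cases.

(1) *No perturbations.* If $a_k\equiv b_k\equiv\varepsilon_k\equiv0$, then $V_n=R^2/(2T_n)$, where the $t_k>0$ solve $t_k^2=2\lambda_kT_k$. This is the case settled in [11].

(2) *A constant tolerance.* Let $a_k\equiv b_k\equiv0$ and $\varepsilon_k\equiv\varepsilon\ge R^2/(4\sigma_n)$. The Cauchy–Schwarz inequality gives $\sum_{k\le n}\tau_k\ge\max\{T_n,T_n^2/(2\sigma_n)\}$. The quotient in (13) is thus at least

$$\frac{R^2}{2T_n}+\varepsilon\max\Big\{1,\frac{T_n}{2\sigma_n}\Big\}.$$

This expression is smallest at $T_n=2\sigma_n$, and the choice $t_k=2\lambda_k$ gives equality. Therefore

$$V_n=\frac{R^2}{4\sigma_n}+\varepsilon.$$

By Proposition 1.1 iii), this is also the minimax value for a single fixed function.

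(3) *Increments only.* Let $b_k\equiv\varepsilon_k\equiv0$. The map $T\mapsto(T-\sqrt{2\lambda_kT})_+$ is nondecreasing. Once $T_n$ is fixed, the recursion $T_{k-1}=(T_k-\sqrt{2\lambda_kT_k})_+$ therefore makes all the earlier $T_k$ as small as possible, and (13) becomes a minimization in one variable. An optimal method ignores an initial, possibly empty, segment of the approximations. After its first active step it uses the largest admissible weights. □

## 3. Consequences for the rate of convergence

We begin with the role of $\sigma_n$ in (2). The stepsizes are arbitrary in the following statement.

**Corollary 3.1.**

*i) Whatever the sequence $\{a_k\}$, the method $z_1=x_0$, $z_{k+1}=2x_k-z_k$, $u_k=x_k$, with $i=k$ and $\mu=\lambda_k$, satisfies*

$$\overline{f_n(x_n)}-f^*\le\frac{R^2}{4\sigma_n}+\overline{b_n}+\overline{\varepsilon_n}.$$

*ii) Let $\varrho_k\ge0$ and $4\sum_k\lambda_k\varrho_k<R^2$. If $a_{k-1}\ge2\varrho_k+b_k+\varepsilon_k$ for $k\ge2$, then $\{\varrho_k+b_k+\varepsilon_k\}$ is unavoidable.*

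*iii) Let $b_k\equiv\varepsilon_k\equiv0$ and $\omega_n\to\infty$. There is $\{a_k\}$ with $\sum_k\sigma_ka_k<\infty$ for which some unavoidable sequence $m$ satisfies $\limsup_n\omega_n\sigma_nm_n=\infty$.*

**Proof.** i) This is Lemma 2.1 with $t_k=2\lambda_k$ and $P_k=0$.

ii) The sequence $m_k=\varrho_k+b_k+\varepsilon_k$ satisfies (6), and $\delta_k\ge\varrho_k=g_k$. Its cost is thus $4\sum_k\lambda_k\varrho_k$, and Proposition 1.1 applies.

iii) Choose $n_1<n_2<\cdots$ with $\omega_{n_j}\ge4^j$. Put $\varrho_{n_j}=2^{-j}R^2/(5\sigma_{n_j})$ and $\varrho_k=0$ elsewhere, and let $a_{k-1}=2\varrho_k$ for $k\ge2$. Then $\sum_k\lambda_k\varrho_k\le\sum_k\sigma_k\varrho_k=R^2/5$. Hence $\sum_k\sigma_ka_k<\infty$, and ii) shows that $m=\varrho$ has the required properties. □

Take $\varrho_k$ slightly smaller than $R^2/(4\sigma_n)$ for $k\le n$ and zero afterwards. Part ii) shows that the estimate in i) is exact when the increments are unrestricted. If $b_k\equiv\varepsilon_k\equiv0$, it remains exact even for the smallest of the first $n$ gaps. The problems behind iii) satisfy the hypotheses of [14, Proposition 2.1], with exact steps and $f_k(x^*)=f^*$.

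The increments used in iii) are sparse. We next determine which monotone lower bounds can be imposed at *every* step. The cases $p=0$ and $p=1$ below correspond to the summability conditions on $a_k+\varepsilon_k$ in Propositions 1.5 and 2.1 of [14].

**Corollary 3.2.** *Let $\lambda_k\equiv1$ and $p\in[0,2]$.*

*i) Suppose that $\sum_kk^p(a_k+\varepsilon_k)<\infty$ and $\sum_kk^{p/2}b_k<\infty$. On every problem with $f_k\ge f^*$ for all $k$, the inertial scheme with $t_k=k^{p/2}/2$ and $P_k=k^p/8$ for $k\geq1$ satisfies*

$$E_n=\mathcal O(n^{-p})\qquad\text{and}\qquad\sum_nn^{p/2}E_n<\infty.$$

*ii) Let $r$ be nonnegative and nonincreasing, with $\sum_nn^{p/2}r_n<\infty$. Then $r$ is unavoidable for $b_k\equiv\varepsilon_k\equiv0$, some $R$ and some $\{a_k\}$ with $\sum_kk^pa_k<\infty$. For $p=2$ one can take $a_k\equiv0$ and $f_k\equiv f$.*

**Proof.** i) We have $P_k-P_{k-1}\le k^{p-1}/4\le k^{p/2}/4$, so $w_k\ge k^{p/2}/4$. Also $t_k^2=2P_k\le2T_k$, so the sequences are admissible. Since $\tau_k\le k^p/2$, the sequence $\{B_n\}$ is bounded. The gaps are nonnegative, and Lemma 2.1 gives both conclusions.

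ii) Take $m=r$ and $a_{k-1}=k^{-p/2}r_k$ for $k\ge2$. Then $\sum_kk^pa_k<\infty$, and (5) gives $\mathcal C(m)\le4\sum_kk^{p/2}r_k$. Any $R$ with $R^2>\mathcal C(m)$ will do.

For $p=2$ and $a_k\equiv0$, take instead $m_k=k^{-1}\sup_{j\ge k}jr_j\ge r_k$. Monotonicity of $r$ gives $jr_j\le2\sum_{j/2\le i\le j}r_i$, and so

$$\sum_kkm_k\le2\sum_k\sum_{i\ge k/2}r_i=4\sum_iir_i<\infty.$$

Since $\{km_k\}$ is nonincreasing, (6) holds and $\delta_k\ge m_k/k$. By (5), $\mathcal C(m)\le4\sum_kkm_k<\infty$. □

Estimates of the type i) are known for a fixed function; see [4] for $p=2$ and [1] for intermediate weights. Part ii) shows that their summability conclusion is the best possible, in terms of monotone lower bounds, for all methods. For instance, with a fixed function and exact unit steps, $n^{-2}\log^{-s}(n+1)$ is unavoidable for some $R$ if $s>1$, and for no $R$ if $s=1$.

We finish with power laws. An infinite exponent stands for the zero sequence.

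**Proposition 3.3.** *Let $\lambda_k\equiv1$, $R=1$, $a_k=k^{-\alpha}$, $b_k=k^{-\beta}$ and $\varepsilon_k=k^{-\gamma}$, where $\alpha,\beta,\gamma\in(0,\infty]$. Let $\kappa$ be given by (4).*

*i) $V_n\ge n^{-\kappa}/16$ for all $n$.*

*ii) One deterministic method satisfies $E_n\le128\,n^{-\kappa}$ for all $n$ on every problem.*

*iii) If $\omega_n\to\infty$, some unavoidable sequence $m$ satisfies $\limsup_n\omega_nn^\kappa m_n=\infty$.*

**Proof.** i) Take a minimizer in (13) and write $T=T_n$. Let $N$ be the number of indices $k\le n$ with $T_k>T/2$. These are the last $N$ indices, and their weights add up to at least $T/2$. Hence

$$\frac{T^2}{4N}\le\sum_{k=n-N+1}^nt_k^2\le2NT,$$

and in particular $T\le8N^2$. Keeping one group of terms in (13) at a time, we get $V_n\ge b_n$, $V_n\ge\varepsilon_n$ and

$$V_n\ge\frac1{2T}\ge\frac1{16N^2},\qquad V_n\ge\frac{T\varepsilon_n}{8N},\qquad V_n\ge\frac{(N-1)a_n}2.$$

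Using $a_n\le1$ in the case $N=1$, we conclude that $16V_n$ is at least each of

$$\frac1T,\qquad\frac1{N^2},\qquad\frac{T\varepsilon_n}N,\qquad Na_n.$$

It therefore dominates their weighted geometric means. Since $N\le n$, these give the lower bounds $n^{-2}$, $(\varepsilon_n/n)^{1/2}$, $a_n^{2/3}$ and $(a_n\varepsilon_n)^{1/3}$. This accounts for all six terms in (4).

ii) Divide the steps into consecutive blocks, the first of which starts at $1$. For the block that starts at $k$, put

$$\theta=k^{-\kappa},\qquad N=\min\{k,\lceil\theta/a_k\rceil\},\qquad M=\min\{N,\theta/\varepsilon_k\},$$

with $\theta/0=\infty$. The block has length $N$. By (4), $\theta\ge\max\{a_k,b_k,\varepsilon_k\}$, so $1\le M\le N$ and $Na_k\le2\theta$. Moreover $1/N\le\max\{1/k,a_k/\theta\}$, and (4) gives

$$\frac1{MN}\le\max\Big\{\frac1{k^2},\ \frac{a_k^2}{\theta^2},\ \frac{\varepsilon_k}{\theta k},\ \frac{a_k\varepsilon_k}{\theta^2}\Big\}\le\theta.$$

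On this block, restart the inertial scheme from $x_0$. Use zero weights before $k$, the weights $t_{k-1+j}=Mj/N$ for $1\le j\le N$, and $P_l=T_l$ for all $l$. These are admissible because $T_{k-1+j}=Mj(j+1)/(2N)$ and $M\le N$. Also $\tau_l\le Mt_l$. By Lemma 2.1, the gap at the end of the block is at most

$$\frac1{MN}+b_k+M\varepsilon_k+Na_k\le5\theta.$$

Keep proposing this point until the next block is completed. That block starts at $k'=k+N\le2k$. Its length $N'$ satisfies $N'\le k'$ and $N'a_{k'}\le2\theta$. By $\mathbf{H_a}$, the gap increases in the meantime by at most $a_k+N'a_{k'}\le3\theta$. All the indices $n$ concerned are smaller than $4k$, so

$$E_n\le8k^{-\kappa}\le8\cdot4^\kappa n^{-\kappa}\le128\,n^{-\kappa}.$$

The first block has length one, so every $n\ge1$ is covered.

iii) Combine i) with Proposition 2.4 iii). □

**Remark 3.4.** Formula (4) has the following consequences in the setting of Proposition 3.3.

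(1) The condition $\sum_k\sigma_k(a_k+\varepsilon_k)<\infty$ of [14] means $\alpha,\gamma>2$. At the borderline $\alpha=\gamma=2$, with $\beta\ge4/3$, the optimal order is $n^{-4/3}$. Thus regularly decaying perturbations allow an improvement on $1/n$, whereas summability alone does not, by Corollary 3.1 iii).

(2) Güler's order $n^{-2}$ can be guaranteed if and only if $\alpha\ge3$, $\beta\ge2$ and $\gamma\ge3$.

(3) Although (2) contains only the sum $a_k+\varepsilon_k$, the two perturbations have different effects, and they interact. Let $b_k\equiv0$. Increments $a_k=k^{-3/2}$ with exact steps allow the order $1/n$. So do errors $\varepsilon_k=1/k$ with $a_k\equiv0$. When both are present, the optimal order is $n^{-5/6}$. □
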